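# Generic identifiability of subnetworks in finite-order model sets with known modules: the full measurement case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The path-based conditions of Shi, Cheng and Van den Hof for generic identifiability of a subnetwork are proved necessary under an openness assumption that no model set of bounded order satisfies. We derive conditions for finite-order model sets with independently parametrized entries and known modules, under the usual feedthrough restrictions. They apply when the signals that enter the output node through unknown entries have rank at least two, and for rank one under an additional restriction. For Box–Jenkins entries of any orders and delays, and arbitrary known modules, finitely many real rank conditions are shown to be sufficient. They are also necessary if the parameters at the output node are allowed to vanish. When the known modules satisfy a structural rank condition, the earlier path-based conditions remain sufficient with the output node counted as an extra excitation source, and this weaker condition is necessary for long numerators. For Box–Jenkins networks whose other unknown entries have enough parameters, the head of every excited unknown edge counts as a source.

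## 1 Introduction

A dynamic network describes measured signals that are coupled through transfer functions, called modules [2,3]. Before some of these modules are estimated, one needs to know whether the second-order properties of the signals determine them within the chosen model set. This is the question of network identifiability [4].

Hendrickx, Gevers and Bazanella [5] expressed its generic version in terms of vertex disjoint paths. Shi, Cheng and Van den Hof [1] obtained such conditions for a subnetwork, that is, a set of modules with a common output, when all nodes are measured, noise contributes to the excitation, and some modules are known. Later work treats partial measurement [6], signal allocation with known modules [7], algebraic tests over the field of rational functions [8], and the gap between local and global identifiability [9].

These conditions do not use the orders of the modules. The main theorem of [1] is stated for finitely parametrized model sets, but its necessity part assumes a property that forces unbounded order (Remark 1). It therefore leaves open which subnetworks are generically identifiable in a model set of finite order.

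That finite orders can replace excitation is classical in closed-loop identification [10,11,12]. For networks, the closest work is that of Bombois, Colin, Van den Hof and Hjalmarsson [13]. They characterize data informativity for an entire row of the network by the rank of a coefficient matrix. The idea of testing ranks of coefficients comes from this literature. Here the question is generic identifiability of part of a row, while the rest may be unidentifiable.

All our results assume the setting of [1] and Assumption 3 below. The latter holds whenever the inputs of the unknown entries at the output node have rank at least two. It also covers rank one if no loop contains these entries, or if all such loops have at least two delays and the entries are Box–Jenkins with at least as many numerator parameters as poles.

- Theorem 1 gives a criterion for Box–Jenkins entries of all orders, including FIR modules, delays and feedthrough. It needs neither the openness assumption nor the structural rank assumption of [1]. It is exact if the parameters at the output node are allowed to vanish.
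- Theorem 2 shows, under the structural rank assumption, that the output node may be added to the sources in the path condition of [1]. This holds for every parametrization with polynomial coefficients, and no weaker condition works for all orders.
- Theorem 3 adds further sources, under the same assumption, when all unknown entries are Box–Jenkins and those in the rest of the network have enough parameters.

Section 2 formulates the problem. Sections 3 and 4 contain the algebraic and path-based conditions, and Section 5 applies them to signal allocation. The longer proofs are in the Appendix.

## 2 Preliminaries and problem formulation

### 2.1 Dynamic networks

Consider
$$w=G(q)w+R(q)r+H(q)e,\tag{1}$$
with measured internal signals $\mathcal W$, measured excitations $r$, and white noise $e$ of covariance $\Lambda$. The components of $r$ and $e$ form the set $\mathcal X$ of external signals. Put $X=[R\ \ H]$ and $T=(I-G)^{-1}X$.

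The graph has vertex set $\mathcal W\cup\mathcal X$ and an edge for each entry of $[G\ \ X]$ that is not fixed to zero. For a vertex $l$, the row $T_l$ is the transfer from $\mathcal X$ to $l$. It is a unit row if $l\in\mathcal X$.

### 2.2 Model sets

**Definition 1.** A *finite-order model set* $\mathcal M$ is a family (1) indexed by $\theta$ in a nonempty open subset $\Theta$ of a Euclidean space. Each entry of $[G\ \ X]$ is a ratio of polynomials in $q^{-1}$ whose coefficients are polynomials in $\theta$, and each denominator has constant term one. An entry is *unknown* if it depends on $\theta$, and *known* otherwise.

We adopt Assumptions 1–3 of [1].

**Assumption 1.**

(a) For all $\theta\in\Theta$, the network is well posed, $G$ has zero diagonal, $G$, $X$ and $(I-G)^{-1}$ are proper and stable, the leading square block of $H$ is monic and minimum phase, and $\Lambda\succ0$.

(b) Either all modules are strictly proper, or there are no algebraic loops and $H(\infty)\Lambda H(\infty)^{\top}$ is diagonal.

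(c) Different unknown entries have separate parameters.

The *delay* of an entry is the largest $k$ for which it is $O(z^{-k})$ at infinity for all $\theta$. Delays add along a loop. By (b), every loop has delay at least one.

An unknown entry is *Box–Jenkins* (BJ) if it equals
$$q^{-k}\frac{B}{F}=q^{-k}\,\frac{b_0+\dots+b_{\beta-1}q^{-(\beta-1)}}{1+f_1q^{-1}+\dots+f_nq^{-n}},\tag{2}$$
with $k,n\ge0$, $\beta\ge1$, and the coefficients as parameters. It is *long* if $\beta\ge n$ and *short* otherwise.

For a monic diagonal entry of $H$, BJ means $C/F$ with $C$ and $F$ monic. If $\deg C\ge n$, we write it as $1+q^{-1}B/F$, with $k=1$ and $\beta=\deg C$, and call it long. Otherwise we regard it as (2) with $k=0$ and $b_0=1$, and call it *short monic*.

### 2.3 Network identifiability

Fix an output $w_j$, and let $\mathcal N_j$ be the set of vertices with an unknown edge to $w_j$. Put
$$\mathcal W_j=\mathcal N_j\cap\mathcal W,\qquad \mathcal X_j=\mathcal X\setminus\mathcal N_j .$$
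The entry from $l$ to $w_j$ is written $Z_l$. We split $\theta=(\xi,\eta)$, where $\xi=(\xi_l)_{l\in\mathcal N_j}$ parametrizes row $j$. The target subnetwork is $G_{j\bar{\mathcal W}_j}$, with $\bar{\mathcal W}_j\subseteq\mathcal W_j$.

By [1, Proposition 1], under Assumption 1 generic identifiability from the second-order properties of $(w,r)$ is equivalent to the following property. Since $\Lambda$ does not occur in it, we omit $\Lambda$ from $\theta$.

**Definition 2.** $G_{j\bar{\mathcal W}_j}$ is *generically identifiable* in $\mathcal M$ if, for almost all $\theta\in\Theta$, every $\theta'\in\Theta$ with $T(\theta')=T(\theta)$ has the same $G_{j\bar{\mathcal W}_j}$.

### 2.4 Problem formulation

Let $b_{\mathcal S\to\mathcal U}$ be the maximum number of vertex disjoint paths from $\mathcal S$ to $\mathcal U$, where a single vertex counts as a path. Define the condition
$$\mathrm P(\mathcal S):\qquad b_{\mathcal S\to\mathcal W_j}=|\bar{\mathcal W}_j|+b_{\mathcal S\to\mathcal W_j\setminus\bar{\mathcal W}_j}.$$

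**Assumption 2** ([1, Assumption 5]). Every submatrix of $[G-I\ \ X]$ without unknown entries has the largest rank that its zero pattern allows.

Theorem 3 of [1] states, in an equivalent form, that $\mathrm P(\mathcal X_j)$ is sufficient under Assumptions 1 and 2. It is necessary if, moreover, $\{G(\theta)\}$ is $H_\infty$-open among all admissible matrices with the same known entries and feedthrough structure.

**Remark 1.** Such an open set contains the models obtained by adding $\varepsilon q^{-h}$ to an unknown module, for small $\varepsilon$ and all $h\ge1$. Their orders are unbounded. So the necessity statement covers no finite-order model set with an unknown module.

**Example 1.** Let
$$w_1=G_{12}w_2+G_{13}w_3+H_{11}e,\qquad w_2=r,\qquad w_3=G_{31}w_1,$$
with four unknown entries. Then $\mathcal X_1=\{r\}$, and $\mathrm P(\mathcal X_1)$ fails for both $G_{12}$ and $G_{13}$. Indeed, multiplying $G_{12}$, $H_{11}$ and $1-G_{13}G_{31}$ by a common factor preserves $T$. Nevertheless, Theorem 2 shows that both modules are generically identifiable in every finite-order model set satisfying Assumption 1.

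Our aim is to find the conditions that replace $\mathrm P(\mathcal X_j)$.

### 2.5 Notations and definitions

Let $K_0$ be the countable field generated by the coefficients in the description of $\mathcal M$. A point is *generic* if its coordinates are algebraically independent over $K_0$. Almost all points are generic. A matrix whose entries are rational functions over $K_0$ has the same rank at all generic points.

We write $\varrho_j$ for the generic rank, over $\mathbb R(z)$, of the rows $T_l$, $l\in\mathcal N_j$. Primes refer to a competing model, and dots denote derivatives in $z$.

## 3 Algebraic conditions for identifiability

If $\varrho_j=0$, the unknown entries of row $j$ do not affect $T$, and none is identifiable. Otherwise we use the following assumption.

**Assumption 3.** $\varrho_j\ge1$, and at least one of the following holds:

(a) $\varrho_j\ge2$;

(b) no loop contains an unknown edge into $w_j$;

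(c) every such loop has delay at least two, and all unknown entries of row $j$ are long BJ entries.

The delay requirement in (c) is automatic when all modules are strictly proper.

Delete all edges into $w_j$ and treat $w_j$ as an input. In this *opened network*, let $a_l(z,\eta)$ be the row of transfer functions from $(\mathcal X,w_j)$ to the vertex $l$. Define
$$s=\sum_l Z_la_l-a_{w_j}=s_0+\sum_{l\in\mathcal N_j}Z_la_l,$$
where $s_0$ does not depend on $\xi$. Given $\theta'=(\xi',\eta')$, put $s'=s_0+\sum_{l\in\mathcal N_j}Z_l'a_l$, with $s_0$ and $a_l$ still evaluated at $\eta$.

**Lemma 1.** *Under Assumption 1, for $\theta,\theta'\in\Theta$:*

*(i) if $T(\theta')=T(\theta)$, then $s'=\lambda s$ for a rational function $\lambda$ with $\lambda(\infty)=1$;*

*(ii) $T(\theta')=T(\theta)$ holds if $\eta'=\eta$ and*
$$\sum_{l\in\mathcal N_j}(Z_l'-Z_l)\,a_l=0;\tag{3}$$

*(iii) for generic $\theta$, the vectors $s_0$ and $a_l$, $l\in\mathcal N_j$, span a space of dimension $\varrho_j+1$.*

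*Proof.* Let $U=\begin{bmatrix}I\\T_{w_j}\end{bmatrix}$, so that $T_l=a_lU$. Row $j$ of $(I-G)T=X$ reads $sU=0$. Every loop has a delay, so the last entries of $s$ and $s'$ are $-1+O(z^{-1})$. Hence $s$ spans the one-dimensional left kernel of $U$, which gives (iii). If $T(\theta')=T(\theta)$, then $s'U=0$, which gives (i). In (ii), $T(\theta)$ solves $(I-G')T=X'$. ∎

With unrestricted orders the factor $\lambda$ is free, as in Example 1. Finite orders remove this freedom.

**Proposition 1.** *Let a finite-order model set satisfy Assumptions 1 and 3. If $\theta$ is generic and $T(\theta')=T(\theta)$, then $\lambda=1$, so (3) holds.*

The proof is in the Appendix.

**Example 2.** Neither requirement in Assumption 3(c) can be omitted. First take $w_2=w_1$ and $w_1=G_{12}w_2+H_{11}e$, with $G_{12}=b/(z-p)$ and $H_{11}=(z-c)/(z-f)$. The loop has one delay, and
$$T_{w_1}=\frac{(z-c)(z-p)}{(z-f)(z-p-b)}.$$
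Exchanging $c$ and $p$ while keeping $p+b$ fixed preserves $T$.

Next take $w_2=w_1$, $w_3=r$ and $w_1=r+G_{12}w_2+G_{13}w_3$, with short entries $G_{1l}=b_l/D_l$ and monic quadratics $D_l(z)$. The loop has two delays, and $T$ is preserved by
$$(b_2,D_2,b_3,D_3)\mapsto(b_3,\,D_3+b_3,\,b_2,\,D_2-b_2).$$
In both cases the rows $a_l$, $l\in\mathcal N_1$, are independent, so (3) fails. All these models are admissible for small parameters.

It remains to solve (3). Suppose that the unknown entries of row $j$ are BJ, and put
$$m_l=\beta_l-n_l,\qquad \psi_l=z^{1-k_l-m_l},\qquad v_l=\psi_la_l .$$
For a long entry, let $\mathcal F_l=\operatorname{span}\{z^{-h}:k_l\le h<k_l+m_l\}$.

**Definition 3.** An *elementary relation* with pole $p$ is an identity
$$\sum_{l\ \rm long}\Delta_l\,a_l=0,\qquad \Delta_l=\varphi_l+\frac{c_l\psi_l}{z-p},\tag{4}$$
where $\varphi_l\in\mathcal F_l$, the $c_l$ are constants, $c_l=0$ if $n_l=0$, and at most two $c_l$ are nonzero.

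**Theorem 1.** *Let a finite-order model set satisfy Assumptions 1 and 3, and let the unknown entries of row $j$ be BJ. Then $G_{j\bar{\mathcal W}_j}$ is generically identifiable if, at generic $(\eta,p)$, every $t\in\bar{\mathcal W}_j$ satisfies the following.*

*(a) If $Z_t$ is long, every elementary relation has $\Delta_t=0$.*

*(b) If $Z_t$ is short, then $a_t\ne0$, and no other non-monic entry $Z_l$ with $(\beta_l,n_l)=(\beta_t,n_t)$ has $v_l=\kappa v_t$ for a constant $\kappa\neq0$.*

*If $\Theta$ contains a point with $\xi=0$, these conditions are also necessary.*

The proof is in the Appendix. It shows that every ambiguity is composed of three operations: changing FIR parts, moving single poles between long entries, and exchanging whole short entries.

For each pair of indices at which $c_l$ may be nonzero, (4) becomes a linear system with constant coefficients once denominators are cleared. Thus (a) and (b) are rank conditions over $K_0(\eta,p)$, and it does not matter whether constants are real or complex. For each target, $O(|\mathcal N_j|^2)$ rank computations at one random point decide them with probability one. Assumption 2 is not needed.

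**Example 3.** Let $w_2=r$, $w_3=G^0w_2$ with $G^0\neq0$ known, and $w_1=G_{12}w_2+G_{13}w_3$. Suppose that both targets have $k=1$ and $\beta=n$, and that $0\in\Theta$. Then (4) reads $c_2+c_3G^0=0$, so the targets are generically identifiable exactly when $G^0$ is not constant. If $G^0=q^{-1}$ and $G_{12}$ receives one more numerator coefficient, then $v_2=v_3$ and identifiability is lost. The graph is the same throughout.

## 4 Path-based conditions for generic identifiability

By Example 3, the graph cannot decide identifiability for each choice of orders. It does decide whether identifiability holds for all of them.

We use [1, Proposition 3], which extends a result of [5]: under Assumptions 1 and 2, the submatrix of $T$ from $\bar{\mathcal X}\subseteq\mathcal X$ to $\mathcal U\subseteq\mathcal W$ has generic rank $b_{\bar{\mathcal X}\to\mathcal U}$. In particular,
$$\varrho_j=|\mathcal X\setminus\mathcal X_j|+b_{\mathcal X_j\to\mathcal W_j}.$$

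Let $w_j\in\mathcal S\subseteq\mathcal W$. In the opened network, let $\Gamma_{\mathcal S}$ be the transfer matrix to $\mathcal W_j$ from $\mathcal X_j$, from $w_j$, and from inputs added at the vertices of $\mathcal S\setminus\{w_j\}$.

**Lemma 2.** *Under Assumptions 1 and 2, $\mathrm P(\mathcal X_j\cup\mathcal S)$ holds if and only if, for generic $\eta$, every left kernel vector of $\Gamma_{\mathcal S}$ vanishes on $\bar{\mathcal W}_j$.*

*Proof.* In the original network, attach a new excitation to each vertex of $\mathcal S$ through an unknown gain. This preserves Assumption 2. The transfer from $\mathcal X_j$ and the new signals to $\mathcal W_j$ is $\Gamma_{\mathcal S}$ times a triangular matrix with nonzero diagonal. Hence any set $\mathcal U$ of rows of $\Gamma_{\mathcal S}$ has generic rank $b_{\mathcal X_j\cup\mathcal S\to\mathcal U}$. Deleting the rows $\bar{\mathcal W}_j$ lowers the rank by $|\bar{\mathcal W}_j|$ exactly when none of them occurs in a linear relation. ∎

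When row $j$ is BJ, let $d$ be $\sum_{l\in\mathcal N_j}k_l$ plus the sum of the generic McMillan degrees of the entries outside row $j$. Define $d_0$ in the same way, counting only the known entries outside row $j$.

**Theorem 2.** *Let a finite-order model set satisfy Assumptions 1–3.*

*(i) If $\mathrm P(\mathcal X_j\cup\{w_j\})$ holds, then $G_{j\bar{\mathcal W}_j}$ is generically identifiable.*

*(ii) If all unknown entries of row $j$ are long BJ entries with $m_l>d$, this condition is also necessary.*

The proof is in the Appendix. Adding columns can only shrink a left kernel, so $\mathrm P(\mathcal X_j)$ implies the new condition. The implication is strict: in Example 1, $\varrho_1=2$ and the paths $r\to w_2$ and $w_1\to w_3$ are disjoint.

Numerators can be lengthened without changing the graph, the delays or the known entries. By (ii), no weaker condition is therefore sufficient for all orders under these assumptions.

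In (ii), row $j$ is complex compared with the rest of the network. In the opposite situation more vertices act as sources. Let $\mathcal H$ be the set of heads of unknown edges whose tails are reachable from $\mathcal X$. Since $\varrho_j\ge1$, it contains $w_j$. Put $\mu=2+\sum m_l$, summed over the long entries of row $j$.

**Theorem 3.** *Let a finite-order model set satisfy Assumptions 1–3, and let all unknown entries be BJ.*

*(i) If every unknown entry outside row $j$ has at least $\mu$ parameters, then $\mathrm P(\mathcal X_j\cup\mathcal H)$ is sufficient for generic identifiability of $G_{j\bar{\mathcal W}_j}$.*

*(ii) If all unknown entries of row $j$ are long with $m_l>d_0$, then $\mathrm P(\mathcal X_j\cup\mathcal H)$ is necessary, whatever the other orders are.*

The proof is in the Appendix. The saving can be arbitrarily large. Let one excitation feed $\ell$ nodes through unknown FIR filters with at least $\mu$ taps, and let these nodes feed $w_j$ through unknown BJ modules. All $\ell$ modules are generically identifiable, whereas $\mathrm P(\mathcal X_j)$ requires $\ell$ external signals.

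## 5 Disconnecting sets and signal allocation

An $\mathcal S$–$\mathcal U$ disconnecting set is a vertex set that meets every path from $\mathcal S$ to $\mathcal U$. By [1, Lemma 9], $\mathrm P(\mathcal S)$ holds exactly when some $\mathcal S$–$(\mathcal W_j\setminus\bar{\mathcal W}_j)$ disconnecting set $\mathcal D$ satisfies
$$b_{\mathcal S\to\bar{\mathcal W}_j\cup\mathcal D}=|\bar{\mathcal W}_j|+|\mathcal D|.$$
Theorem 2 therefore gives the following.

**Corollary 1.** *In a finite-order model set satisfying Assumptions 1–3, $G_{j\bar{\mathcal W}_j}$ is generically identifiable if such a set $\mathcal D$ exists for $\mathcal S=\mathcal X_j\cup\{w_j\}$.*

In particular, if $w_j\in\mathcal D$, no signal has to be allocated for $w_j$.

**Example 4.** In [1, Example 5], the target is $G_{73}$ and $\mathcal D=\{w_4,w_7\}$. A noise signal excites $w_4$, and two signals are allocated to reach $w_3$ and $w_7$ by disjoint paths. Remove the signal whose path ends at $w_7$. The other two paths end in $\mathcal W_7$, so $\varrho_7\ge2$ and Corollary 1 applies. One allocated signal suffices, whatever the finite orders are.

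## 6 Conclusion

Under Assumptions 1 and 3, generic identifiability in a finite-order model set is governed by the linear equation (3) in the opened network. This yields a rank criterion for Box–Jenkins rows with arbitrary known modules. With Assumption 2, it also yields the weakest path condition that is valid for all orders.

The rank-one cases outside Assumption 3 remain open, and Example 2 shows that further ambiguities occur there. The results also rely on correctly chosen orders, since a system that the model set overparametrizes may lie in the exceptional null set.

## Appendix

Throughout, $\theta$ is generic unless stated otherwise, and $K$ is the algebraic closure of $K_0(\eta)$ in $\mathbb C$. Thus $s_0$ and the $a_l$ have entries in $K(z)$, and the coordinates of $\xi$ are algebraically independent over $K$. A nonzero element of $K(z)$ has all its finite zeros and poles in $K$. Put $\mathcal I=\{l\in\mathcal N_j:a_l\ne0\}$.

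Write $Z_l=P_l/(Q_lD_l)$ in lowest terms in $K_0[z,\xi_l]$. Here $Q_l\in K_0[z]$, and $D_l$ is monic in $z$ with no nonconstant factor in $K_0[z]$. Consequently $D_l(z_0,\cdot)$ is a nonzero polynomial for each $z_0\in\mathbb C$. We write $D_l'$ for $D_l(z,\xi_l')$, whether or not cancellations occur at $\xi_l'$.

For a BJ entry, $D_l=z^{n_l}F_l$ and
$$Z_l=Z_l^0+\varphi_l+\psi_l\frac{N_l}{D_l},\qquad \frac{N_l}{D_l}=\sum_{D_l(p)=0}\frac{\rho_p}{z-p},\qquad \rho_p=\frac{N_l(p)}{\dot D_l(p)}.\tag{5}$$
Here $Z_l^0=1$ for a long monic entry, and $Z_l^0=0$ otherwise. For a short entry, $\varphi_l=0$ and $N_l=z^{\beta_l-1}B_l$. For a long entry, $m_l$ steps of power series division give $\varphi_l\in\mathcal F_l$ and $N_l$ of degree less than $n_l$. This change of parameters is polynomial and has a polynomial inverse.

Hence the poles and the free coefficients of all $\varphi_l$ and $N_l$ are algebraically independent over $K$. For long entries, the residues may replace the coefficients of $N_l$ in this statement.

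### Proof of Proposition 1

Two lemmas are needed.

**Lemma 3.** *Let $\mathcal J\subseteq\mathcal N_j$. Let $y_0$ and $y_l\ne0$, $l\in\mathcal J$, be rows over $K(z)$ that together span a space of dimension at least two. If*
$$y_0+\sum_{l\in\mathcal J} Z_l'y_l=\lambda\Big(y_0+\sum_{l\in\mathcal J} Z_ly_l\Big),\qquad\lambda(\infty)=1,$$
*then $\lambda=\prod_{l\in\mathcal J}D_l/D_l'$.*

*Proof.* Put $D=\prod_{\mathcal J}D_l$ and $\sigma=D(y_0+\sum Z_ly_l)$. Then $\sigma$ is a polynomial in $\xi$ with coefficients over $K(z)$, and $\sigma'=\chi\sigma$ with $\chi=\lambda D'/D$. Since $\chi(\infty)=1$, it suffices to show that $\chi$ has no finite pole $z_0$.

*Case $z_0\notin K$.* Both $\sigma$ and $\sigma'$ are regular at $z_0$, so it suffices to show $\sigma(z_0)\neq0$. Evaluation at $z_0$ preserves all ranks among $y_0$ and the $y_l$.

Suppose $D_l(z_0)=0$ for some $l$. Then $z_0$ is algebraic over $K(\xi_l)$, so $D_i(z_0)\ne0$ for $i\ne l$. Also $P_l(z_0)\neq0$, because the resultant of $P_l$ and $D_l$ is a nonzero polynomial in $\xi_l$. Thus $\sigma(z_0)$ is a nonzero multiple of $y_l(z_0)\ne0$.

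Suppose instead that $D(z_0)\neq0$ and $\sigma(z_0)=0$. The numbers $g_l=Z_l(z_0)$ then solve
$$y_0(z_0)+\sum g_ly_l(z_0)=0,$$
a consistent linear system of rank at least two. So the field $K(z_0,g)$ has transcendence degree at most $|\mathcal J|-1$ over $K$. Over this field, each $\xi_l$ satisfies
$$P_l(z_0,\xi_l)=g_lQ_l(z_0)D_l(z_0,\xi_l).$$
This equation is nontrivial, because $Z_l$ depends on $\xi_l$ and $z_0$ is transcendental over $K_0$. The transcendence degree of $(\xi_l)_{l\in\mathcal J}$ over $K$ is therefore at most
$$|\mathcal J|-1+\sum(\dim\xi_l-1)<\sum\dim\xi_l,$$
which contradicts genericity.

*Case $z_0\in K$.* Since $K$ is countable, the first case shows that $\sigma\neq0$. Take a nonzero component. The monomials in $\xi$ are linearly independent over $K$. So the order of this component at $z_0$ is the least order of its coefficients in $K(z)$. Its order for $\xi'$ is at least as large, and $\chi$ is regular at $z_0$. ∎

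For the next lemma, let the entries in $\mathcal I$ be long BJ entries, with poles $p_1,\dots,p_M$ and residues $\rho_1,\dots,\rho_M$. Form algebraically closed subfields $K_1\subseteq K_2\subseteq K_3$ of $\mathbb C$ by adjoining to $K$ first the coefficients of the $\varphi_l$, then the poles, then the residues, taking the algebraic closure each time.

In characteristic zero, derivations and real valuations extend to algebraic extensions, and the induced extension of residue fields is algebraic [14, Chapters VIII and XII]. Hence $K_3$ carries:

- a derivation $\partial$ that vanishes on $K_1$, with $\partial p_\alpha=1$ and $\partial\rho_\alpha=0$;
- a valuation $\nu$ that is trivial on $K_2$, with $\nu(\rho_\alpha)=\omega_\alpha$, where $\omega_1,\dots,\omega_M>0$ are linearly independent over $\mathbb Q$.

The residue field of $\nu$ is $K_2$. When $\nu(x)\ge0$, we write $\lim x$ for the image of $x$ in it. Put $\rho_0=1$ and $\omega_0=0$.

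**Lemma 4.** *Let $f=f_0+\sum_{\alpha\ge1}\rho_\alpha f_\alpha/(z-p_\alpha)$, where $f_0,\dots,f_M\in K_1(z)$ are not all zero. Let $\zeta\notin K_1$ be a zero of $f$ different from all $p_\alpha$. Then $\lim\partial\zeta$ exists and is a rational number at most one. If it equals one, then*
$$\nu(\zeta-p_\alpha)=\omega_\alpha-\omega_\gamma>0$$
*for some $\alpha\geq1$ and $\gamma\ne\alpha$.*

*Proof.* If $\zeta\in K_2$, linear independence of $\rho_0,\dots,\rho_M$ over $K_2$ gives $f_\alpha(\zeta)=0$ for all $\alpha$, and hence $\zeta\in K_1$. So $\zeta\in K_3\setminus K_2$.

If $\nu(\zeta)\ge0$, put $z_0=\lim\zeta$ and $u=\zeta-z_0$, so that $\nu(u)>0$. Otherwise put $z_0=\infty$ and $u=\zeta$, so that $\nu(u)<0$.

Let $\tau_\alpha$ denote the nonzero terms of $f$. Let $o_\alpha$ be the order of $\tau_\alpha$ at $z_0$, or its growth exponent if $z_0=\infty$. Then
$$\nu(\tau_\alpha(\zeta))=\omega_\alpha+o_\alpha\nu(u),\qquad \lim \frac{u\,\dot\tau_\alpha(\zeta)}{\tau_\alpha(\zeta)}=o_\alpha .$$
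Since $\sum\tau_\alpha(\zeta)=0$, the least valuation is attained by two indices $\alpha\neq\gamma$. Their weights differ, so $o_\alpha\neq o_\gamma$ and
$$\nu(u)=\frac{\omega_\alpha-\omega_\gamma}{o_\gamma-o_\alpha}.\tag{6}$$
A third such index would give a rational dependence among $\omega_1,\dots,\omega_M$. Thus $\tau_\gamma(\zeta)/\tau_\alpha(\zeta)$ has limit $-1$, and each remaining term divided by $\tau_\alpha(\zeta)$ has limit zero.

Put $\epsilon_0=0$ and $\epsilon_h=\lim u/(\zeta-p_h)$ for $h\geq1$. The latter equals one if $z_0\in\{p_h,\infty\}$, and zero otherwise. Applying $\partial$ to $f(\zeta)=0$ gives
$$\dot f(\zeta)\,\partial\zeta+\sum_{h\ge1}\frac{\tau_h(\zeta)}{\zeta-p_h}=0.$$
Multiply by $u/\tau_\alpha(\zeta)$. The coefficient of $\partial\zeta$ then has limit $o_\alpha-o_\gamma\ne0$, so
$$\lim\partial\zeta=\frac{\epsilon_\alpha-\epsilon_\gamma}{o_\gamma-o_\alpha}.$$

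This is zero unless, after relabelling, $\epsilon_\alpha=1$ and $\epsilon_\gamma=0$. Two possibilities then remain.

- If $z_0=\infty$, then $\gamma=0$. By (6), $o_\gamma<o_\alpha$, so the limit is negative.
- If $z_0=p_\alpha$, then $o_\alpha=-1$ and $o_\gamma=0$, because $p_\alpha\notin K_1$. The limit is one, and (6) gives the last assertion. ∎

We now prove the proposition. Lemmas 1 and 3 give
$$\lambda=D/D',\qquad D=\prod_{l\in\mathcal I}D_l.\tag{7}$$

*Under Assumption 3(a).* Partition $\mathcal I$ into classes of rows $a_l$ that are proportional over $K(z)$. For a class $\mathcal C$, choose a matrix $Y$ over $K(z)$ whose left kernel is the line spanned by these rows. The rows $s_0Y$ and $a_lY$, $l\in\mathcal I\setminus\mathcal C$, span a space of dimension $\varrho_j\ge2$.

Lemma 3, applied to $s'Y=\lambda sY$, gives $\lambda=\prod_{\mathcal I\setminus\mathcal C}D_l/D_l'$. Comparison with (7) gives $\prod_{\mathcal C}D_l/D_l'=1$. Multiplying over all classes yields $\lambda=1$.

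*Under Assumption 3(b).* The last entries of $s$ and $s'$ coincide, so $\lambda=1$.

*Under Assumption 3(c).* These last entries differ by $O(z^{-2})$, so $D/D'=1+O(z^{-2})$. The roots $\zeta_1,\dots,\zeta_M$ of $D'$, counted with multiplicity, therefore satisfy
$$\sum_h\zeta_h=\sum_\alpha p_\alpha.\tag{8}$$

Let $\zeta$ be a root of $D_l'$, with $l\in\mathcal I$. By Lemma 1(iii), there is a column $Y$ over $K(z)$ that annihilates $a_l$ but not all of $s_0$ and the $a_i$. By (5) and algebraic independence, $f=sY$ is nonzero and has the form in Lemma 4.

Moreover, $Df=D's'Y$ is $D_l'$ times a function whose finite poles lie in $K$. Hence $\zeta\in K_1$, or $\zeta$ is some $p_\alpha$, or Lemma 4 applies. In the first two cases $\partial\zeta$ is zero and one, respectively. So always $\lim\partial\zeta\le1$.

Applying $\partial$ to (8) gives $\sum\partial\zeta_h=M$, so all these limits equal one. Thus $\zeta_h=p_{\alpha(h)}+u_h$, where either $u_h=0$ or $\nu(u_h)=\omega_{\alpha(h)}-\omega_{\gamma(h)}>0$.

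The poles are algebraically independent, so taking limits in (8) shows that $h\mapsto\alpha(h)$ is a bijection. Then (8) gives $\sum u_h=0$. The nonzero $u_h$ have distinct valuations, because the $\alpha(h)$ are distinct and the weights are rationally independent. Elements of distinct valuations cannot sum to zero. Hence all $u_h$ vanish, $D'=D$, and $\lambda=1$. ∎

### Proof of Theorem 1

*Sufficiency.* Let $T(\theta')=T(\theta)$. Every target $t$ lies in $\mathcal I$. For a long target this follows from (a), since $a_t=0$ would give an elementary relation with $\Delta_t\neq0$.

By Proposition 1 and (7), equation (3) holds and $D'=D$. The roots of $D$ are simple and lie outside $K$. Each root $p$ therefore belongs to exactly one entry $i(p)\in\mathcal I$ of $\theta$ and exactly one entry $i'(p)\in\mathcal I$ of $\theta'$. Taking residues in (3) gives
$$\rho_p'\,v_{i'(p)}(p)=\rho_p\,v_{i(p)}(p)\neq0.$$
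Since $p\notin K$, it follows that
$$v_{i(p)}=\kappa_p\,v_{i'(p)},\qquad\rho_p'=\kappa_p(p)\rho_p,\tag{9}$$
where the nonzero function $\kappa_p\in K(z)$ depends only on the pair $(i(p),i'(p))$.

*Step 1: short entries.* For a short entry $l\in\mathcal I$, expansion of $N_l'/D_l'$ at infinity gives
$$\sum_{i'(p)=l}p^h\kappa_p(p)\frac{N_{i(p)}(p)}{\dot D_{i(p)}(p)}=\delta,\tag{10}$$
where $(h,\delta)=(n_l-\beta_l,1)$ if $l$ is monic, and $(h,\delta)=(0,0)$ otherwise. By algebraic independence, (10) is an identity in the poles and the free numerator coefficients.

We use the following fact. Let $S$ be a nonempty proper subset of the roots of $D_i$, and let $g\in K(z)$ be nonzero. Then $\sum_{p\in S}g(p)/\dot D_i(p)$ is not constant. Indeed, as a function of a root outside $S$, it has a pole at each $p\in S$.

Row $j$ has at most one short monic entry. If $l$ is that entry, set all free numerator coefficients in (10) to zero. Only the original poles of $l$ then contribute, and the fact shows that all of them must occur. So this entry keeps its poles and, by (9), its residues.

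Now let $l$ be short and non-monic, and suppose that entry $i$ passes a pole to $l$. Set $N_i=1$ and the other numerators in (10) to zero. The fact shows that $i$ passes all its poles to $l$. Also $i$ is short, since otherwise its residues would be free and (10) would fail.

By counting, $i\mapsto l$ is a permutation of the short non-monic entries in $\mathcal I$, and $D_l'=D_i$. Write $v_i=\kappa v_l$. By (9), $\kappa N_i$ agrees with $N_l'$ at the $n_l>\beta_l$ roots of $D_i$. Its divided difference of order $\beta_l$ vanishes there, and hence vanishes identically in the nodes and in the coefficients of $N_i$. So $\kappa N$ is a polynomial of degree less than $\beta_l$ whenever $\deg N<\beta_i$.

Thus $\kappa$ is a polynomial with $0\le\deg\kappa\le\beta_l-\beta_i$. Summing around each cycle of the permutation gives $\beta_l=\beta_i$ and $\kappa$ constant. Therefore $v_lN_l'/D_l'=v_iN_i/D_i$, and the short entries cancel from (3). By (b), a short target is a fixed point of the permutation, so it is unchanged.

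*Step 2: long entries.* What remains of (3) is
$$\sum_l(\varphi_l'-\varphi_l)a_l+\sum_p\rho_pE_p=0,\qquad E_p=\frac{\kappa_p(p)v_{i'(p)}-v_{i(p)}}{z-p},$$
summed over the long entries in $\mathcal I$ and their poles.

Let $\mathcal L$ be the complex span of the sets $\mathcal F_la_l$. Its generators $z^{-h}a_l$ and all $E_p$ are defined over the field generated by $K$ and the poles. The $\rho_p$ are linearly independent over this field. Since $\sum\rho_pE_p\in\mathcal L$, each $E_p$ lies in $\mathcal L$.

Each moved pole thus gives an elementary relation $\Delta^{(p)}$ whose terms with pole $p$ sum to $E_p$, and $(\eta,p)$ is generic. For the other poles $E_p=0$, and we take $\Delta^{(p)}=0$. On the long entries in $\mathcal I$, the vector $Z'-Z-\sum\rho_p\Delta^{(p)}$ is an elementary relation with all $c_l=0$. By (a), $Z_t'=Z_t$ for every long target.

*Necessity.* The set $\Theta$ contains a product of open balls $\mathcal B_\xi\times\mathcal B_\eta$, with $\mathcal B_\xi$ centred at zero. Suppose that the condition fails for $t$, and fix a generic $\eta\in\mathcal B_\eta$. By Lemma 1(ii) and Fubini's theorem, it suffices to find, for a set of $\xi\in\mathcal B_\xi$ of positive measure, a solution $\xi'\in\mathcal B_\xi$ of (3) with $Z_t'\ne Z_t$.

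If $a_t=0$, perturb $Z_t$. Assume from now on that $a_t\neq0$.

If $t$ is short and $v_l=\kappa v_t$ as in (b), take
$$(N_t',D_t')=(\kappa N_l,D_l),\qquad(N_l',D_l')=(N_t/\kappa,D_t).$$
This map is linear in $\xi$, so it sends a small ball into $\mathcal B_\xi$. It changes $Z_t$ for almost all $\xi$.

If $t$ is long, take an elementary relation $\Delta(p)$ with $\Delta_t\neq0$ and coefficients in $K_0(\eta,p)$. Discard its terms with $a_l=0$. If all remaining $c_l$ vanish, add a small multiple of $\Delta$ to $Z$. A single nonzero $c_l$ is impossible, because the pole at $p$ would not cancel.

So let $c_i$ and $c_l$ be nonzero, with $i\ne l$. Give the long entries distinct, nonzero, small real poles. Let $p$ be a pole of entry $i$ and $\tilde p$ a pole of entry $l$. Avoid the finitely many values at which $\Delta$ is undefined or $c_i$, $c_l$ or $\Delta_t$ vanishes. Put
$$Z'=Z-\frac{\rho_p}{c_i(p)}\Delta(p)-\frac{\rho_{\tilde p}}{c_l(\tilde p)}\Delta(\tilde p).$$
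This exchanges the two poles, preserves the form (5), and satisfies (3). If the poles are small, and the other parameters are then chosen small enough, both models lie in $\mathcal B_\xi$. Given the other parameters, $Z_t'=Z_t$ for at most one value of $\rho_p$. Distinct real poles and their residues are local coordinates, so this gives a set of positive measure. ∎

### Proof of Theorem 2

**Lemma 5.** *Let a proper rational matrix $A$ have a realization of order at most $d$, and let row $t$ be a combination of the other rows over $\mathbb R(z)$. Then $\pi A=0$ for a row $\pi$ of polynomials in $z^{-1}$ of degree at most $d$, with $\pi_t\ne0$.*

*Proof.* Cramer's rule gives a relation involving row $t$ whose nonzero coefficients are signed minors of $A$. Let $\Phi$ be the state matrix, of size $d'\le d$. By the Schur complement formula, a minor of $A$ times $\det(zI-\Phi)$ is a polynomial of degree at most $d'$. Multiply the relation by $z^{-d'}\det(zI-\Phi)$. ∎

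(i) Let $T(\theta')=T(\theta)$. By Proposition 1, (3) holds. Restrict it to the columns $\mathcal X_j\cup\{w_j\}$. The rows $a_l$ with $l\in\mathcal X\setminus\mathcal X_j$ vanish there, so
$$(G'_{j\mathcal W_j}-G_{j\mathcal W_j})\,\Gamma_{\{w_j\}}=0.$$
Lemma 2 gives the result.

(ii) If the condition fails, Lemma 2 gives a left kernel vector of $\Gamma_{\{w_j\}}$ that is nonzero at some target $t$. The unit rows $a_l$, $l\in\mathcal X\setminus\mathcal X_j$, can be used to cancel the remaining columns. Hence row $t$ of $A=[z^{-k_l}a_l]_{l\in\mathcal N_j}$ depends on the other rows.

Interconnecting realizations of the entries and the delays realizes $A$ with order at most $d$. Lemma 5 gives $\Delta_l=z^{-k_l}\pi_l\in\mathcal F_l$ with $\sum\Delta_la_l=0$ and $\Delta_t\ne0$. Since $\Theta$ is open, $Z+\varepsilon\Delta$ belongs to the model set for small $\varepsilon$. By Lemma 1(ii), it has the same $T$. This holds at every generic $\theta$. ∎

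### Proof of Theorem 3

Let $V_{lh}$ be the transfer, in the opened network, from an input added at the internal vertex $h\ne w_j$ to the vertex $l$. It is zero for external $l$.

(i) Suppose that a condition of Theorem 1 fails for a target $t$. Then $\sum\Delta_la_l=0$ with $\Delta_t\ne0$. This is a relation with constant coefficients among at most $\mu$ vectors of the form $g(z)a_l$, with $g\in K_0(p)(z)$.

Replace the unknown entries outside row $j$ by indeterminates $Y$. Let $\mathcal E$ be the real span of the same vectors, now regarded as functions of $(z,Y)$. We claim that the substitution $Y=Y(z,\eta)$ is injective on $\mathcal E$.

Since $\dim\mathcal E\le\mu$, evaluation at $\mu$ points $(z_h,Y_h)$ is injective on $\mathcal E$ for all tuples of points outside a proper algebraic set.

The differential of (2) is $q^{-k}(F\,\delta B-B\,\delta F)/F^2$. For coprime $B$ and $F$ of full degree, the map $(\delta B,\delta F)\mapsto F\,\delta B-B\,\delta F$ is injective, because $\delta F$ has no constant term. By dimension, it is onto the polynomials in $q^{-1}$ of degree less than $\beta+n$. For a short monic entry, it is onto those without constant term.

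By interpolation, the values at $\mu$ distinct nonzero points of an entry with at least $\mu$ parameters can thus be varied freely. So the tuples $(z_h,Y(z_h,\eta))_{h\le\mu}$ fill an open set. The substitution is therefore injective for some $\eta$, and hence for generic $\eta$.

It follows that $\sum\Delta_la_l=0$ holds identically in $Y$. Differentiating with respect to the indeterminate on an edge from $i$ to $h$ gives
$$\Big(\sum_l\Delta_lV_{lh}\Big)a_i=0.$$
If $i$ is reachable from $\mathcal X$, then $T_i\ne0$ by [1, Proposition 3], so $a_i\ne0$. Hence $\sum_l\Delta_lV_{lh}=0$ for all $h\in\mathcal H\setminus\{w_j\}$. Thus $(\Delta_l)_{l\in\mathcal W_j}$ annihilates $\Gamma_{\mathcal H}$, and by Lemma 2 the condition $\mathrm P(\mathcal X_j\cup\mathcal H)$ fails.

(ii) Let the superscript $0$ refer to the opened network with all unknown edges deleted. Apply inputs at $\mathcal X\cup\mathcal H$. Only vertices reachable from $\mathcal X$ then carry nonzero signals. Deleting or restoring the unknown edges therefore amounts to injecting signals at $\mathcal H\setminus\{w_j\}$.

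Consequently $\Gamma_{\mathcal H}$ and $\Gamma^0_{\mathcal H}$ have the same column space. Also, for every $\eta$, the columns of $[a_l]_{l\in\mathcal N_j}$ lie in the column space of
$$A^0=\big[\,a_l^0\ \ \ (V^0_{lh})_{h\in\mathcal H\setminus\{w_j\}}\,\big]_{l\in\mathcal N_j}.$$

Suppose that $\mathrm P(\mathcal X_j\cup\mathcal H)$ fails. As in the proof of Theorem 2(ii), some target row $t$ of $A^0$ depends on the others. After row $l$ is multiplied by $z^{-k_l}$, this matrix has a realization of order at most $d_0$. Lemma 5 gives $\Delta_l\in\mathcal F_l$ with $\Delta_t\ne0$ and $\sum\Delta_la_l=0$ for every $\eta$. A small perturbation $Z+\varepsilon\Delta$ then changes the target and preserves $T$. ∎
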